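# When Secrecy Forces Source–Channel Separation in Multi-terminal Strong Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated sources let two transmitters align their signals. Source–channel separation therefore fails on multiple-access channels, and no single-letter condition is known even for lossless transmission. We show that secrecy can remove this difficulty. The setting is strong coordination over a finite-alphabet multiple-access wiretap channel, where each encoder shares an independent key with the decoder. We attach an index $d\in\{2,3,4\}$ to the support of the sources and an index $b\in\{1,2,3,4\}$ to the eavesdropper's channel. If $b<d$, the inputs of every secure code are asymptotically independent at each channel use, whatever the key rates. For lossless targets and unrestricted key rates, separation is then optimal on every legitimate channel. The eavesdropper may be arbitrarily weak: with binary inputs and sources of full support, it suffices that her output depends on the inputs at all. The condition is sharp: if $b\ge d$ and the sources are dependent, separation fails on some input-constrained legitimate channel. If $b=1$, or if the eavesdropper's output law determines the receiver's, lossless codes that beat separation leak at a positive rate. We also find the complete key-rate region in two cases. The first has a lossless target, $b<d$, and a degraded eavesdropper who taps each input separately. The second has a randomized target that determines one source, and an eavesdropper who sees that encoder's input and the legitimate output.

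## I. Introduction

Strong coordination asks the nodes of a network to produce actions whose joint law is close in total variation to a prescribed i.i.d. law [2], [3]. When the nodes share a channel, correlation between their observations helps in two ways. It shortens the descriptions they must send, and it lets them correlate their channel inputs. This paper asks whether the second benefit survives when the observations must be kept secret.

We work in the model of Ramachandran, Oechtering and Skoglund [1]. Two encoders observe correlated sources and transmit over a multiple-access wiretap channel (MAC-WT). Each shares its own key with a decoder, which must produce a coordinated action while an eavesdropper learns nothing. The inner bound of [1] uses independent channel inputs, whereas the outer bound allows arbitrarily dependent ones. The tight result of [1] assumes conditionally independent sources, deterministic non-interfering links and one unlimited key.

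Coordination over a noisy point-to-point channel is studied in [4], and with secrecy in [5]. Two encoders with noiseless links are treated in [6], where the tight results again need independence or conditional independence of the sources.

With dependent sources and an interfering channel, even the target "reproduce the sources" is difficult. Cover, El Gamal and Salehi [7] showed that correlated inputs can beat Slepian–Wolf coding followed by channel coding. Their sufficient condition is not necessary [8], [9], and necessary conditions such as [10] do not match it. Separation is known to be optimal for orthogonal links [11], for sources that are independent given the side information [12], and for certain fading Gaussian channels [13].

Under secrecy, separation results for one sender appear in [14], and joint source–channel codes for the MAC-WT are studied in [15]. The closest precursor we know is due to Wiese and Boche [16]. They observed that their scheme cannot send a secret common message unless the encoders share randomness, and noted that they had no converse. We prove converses in this spirit for general correlated sources.

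The reason behind them is as follows. Given the sources, the two inputs at any time have a product law, and secrecy forces these product laws to look alike to the eavesdropper. The inputs can thus be correlated only along a family of product laws that she cannot distinguish. We show that only three small patterns in such a family matter, and that the support of the sources decides which one.

**Main Contributions.**

- For every target, $b<d$ forces asymptotically independent inputs at each channel use (Theorem 1).
- For lossless targets, this gives a single-letter capacity for any source correlation and any legitimate channel. For dependent sources, $b<d$ is also necessary for separation to be optimal on all input-constrained legitimate channels (Theorem 2).
- If $b=1$, or if the eavesdropper's output law determines the receiver's, the lossless converse holds even under weak secrecy (Theorem 3).
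- We find the whole key-rate region for lossless targets with separate degraded taps and $b<d$ (Theorem 4). We also find it when the target determines $X_1$ and the eavesdropper sees the first input and the legitimate output (Theorem 5). Both results allow dependent sources, a noisy interfering channel and two finite keys.

**Notations.** Logarithms are binary, $\|\cdot\|$ is total variation distance, and $[a]^+=\max(a,0)$. The letter $J$ ranges over the nonempty subsets of $\{1,2\}$, with complement $J^c$ and $X_J=(X_j)_{j\in J}$. The subscript $\sim i$ denotes a sequence with its $i$th entry removed. We often use the following fact [23]: two laws on an alphabet of size $2^{O(n)}$ that are $o(1)$ apart have entropies $o(n)$ apart. We call this *continuity of entropy*.

Section II gives the model, Section III the results and Section IV two examples. Sections V–IX contain the proofs, and Section X concludes.

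## II. System Model

All alphabets are finite, and every letter of $\mathcal X_1$ and $\mathcal X_2$ has positive probability. The target is a p.m.f. $q_{X_1X_2WY}$, and the memoryless MAC-WT is $p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)$. A code uses the channel $n$ times for $m=\lfloor rn\rfloor$ i.i.d. copies of $(X_1,X_2,W)$. We write $S_j=X_j^m$ and $S=(S_1,S_2)$. The key $K_j$ consists of $\lfloor mR_{0j}\rfloor$ uniform bits, and $K_1$, $K_2$, $(S,W^m)$ are mutually independent.

We allow input constraints, given by closed convex sets $\mathcal A_j$ of p.m.f.'s on $\tilde{\mathcal X}_j$. Average cost constraints have this form. The model of [1] has $r=1$ and no constraints.

**Definition 1.** A *code* consists of randomized encoders $p(\tilde x_j^n|s_j,k_j)$, $j=1,2$, and a randomized decoder $p(y^m|k_1,k_2,w^m,\tilde y^n)$.

**Definition 2.** A triple $(r,R_{01},R_{02})$ with $r>0$ is *achievable* if there are codes for which the distance from $\frac1n\sum_i p_{\tilde X_{ji}}$ to $\mathcal A_j$ vanishes for $j=1,2$, and
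$$\epsilon_n:=\big\|p_{S W^m Y^m\tilde Z^n}-q^{m}_{X_1X_2WY}\,p_{\tilde Z^n}\big\|\to0. \tag{1}$$

**Definition 3.** The *rate region* $\mathcal R$ is the closure of the achievable triples within $\{r>0\}$. The *capacity* $r^*$ is the supremum of $r$ over $\mathcal R$.

Let $\mathcal P$ be the set of p.m.f.'s $p(t)p(\tilde x_1|t)p(\tilde x_2|t)$ with $T$ finite and $p_{\tilde X_j}\in\mathcal A_j$. Put
$$C_J(p)=I(\tilde X_J;\tilde Y|\tilde X_{J^c},T),\qquad h_J=H(X_J|X_{J^c},W).$$
The ordinary capacity region $\mathcal C$ is the union over $p\in\mathcal P$ of the pentagons $\{R_1,R_2\ge0:\sum_{j\in J}R_j\le C_J(p)\ \forall J\}$. It is compact and convex [23]. We assume throughout that it has nonempty interior.

The target is *lossless* if $H(X_1,X_2|Y,W)=0<h_{12}$. In that case (1) implies that the decoder recovers $S$ with vanishing error and that $\|p_{S\tilde Z^n}-p_Sp_{\tilde Z^n}\|\to0$. These two properties also suffice, since the decoder can then sample $Y^m$ itself. The *separation rate* is
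$$r_{\rm sep}=\max_{p\in\mathcal P}\ \min_{J:\,h_J>0}\ \frac{C_J(p)}{h_J}. \tag{2}$$

Finally, let $\Gamma(P,Q)$ be the law of $\tilde Z$ when the inputs have law $P\otimes Q$.

**Definition 4.** Join $x_1$ to $x_2$ when $q(x_1,x_2)>0$. The *order* $d$ of the sources is $2$ if this bipartite graph is disconnected, $3$ if it is connected but not complete, and $4$ if it is complete.

For $k\in\{2,3,4\}$, a *blind $k$-pattern* consists of p.m.f.'s $P_0\ne P_1$ on $\tilde{\mathcal X}_1$ and $Q_0\ne Q_1$ on $\tilde{\mathcal X}_2$ such that $\Gamma(P_u,Q_v)$ is the same for the first $k$ of the pairs
$$(u,v)=(0,0),\ (1,1),\ (0,1),\ (1,0). \tag{3}$$
The eavesdropper's *blindness* $b$ is the largest $k$ for which a blind $k$-pattern exists, and $b=1$ if there is none.

## III. Main Results

The first result holds for every target and all key rates.

**Theorem 1 (Secrecy Decorrelates the Inputs).** *Suppose $b<d$. Every sequence of codes as in Definition 2 satisfies*
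$$\max_{1\le i\le n} I(\tilde X_{1i};\tilde X_{2i})\to0. \tag{4}$$
*Consequently, if $(r,R_{01},R_{02})$ is achievable, then some $p\in\mathcal P$ satisfies*
$$r\,I(X_J;Y|X_{J^c},W)\le C_J(p)\quad\text{for all }J. \tag{5}$$

**Remark 1.** The condition $b<d$ does not require the eavesdropper to be strong.

- If the rows of her channel matrix are linearly independent, then $b=1$. This covers almost every channel with $|\tilde{\mathcal Z}|\ge|\tilde{\mathcal X}_1||\tilde{\mathcal X}_2|$.
- If she sees just one input, erased with any probability below one, then $b=1$.
- For binary inputs, the four products $P_u\otimes Q_v$ form a basis. Hence $b=4$ only if her output does not depend on the inputs.

Our central result identifies the eavesdroppers that force separation.

**Theorem 2 (Separation and Its Exact Scope).**

*(a) If $b<d$ and the target is lossless, then $r^*=r_{\rm sep}$ for every legitimate channel, all input constraints and any side information.*

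*(b) Suppose $b\ge d$ and $X_1,X_2$ are dependent. Let $W$ be constant and $Y=(X_1,X_2)$. Then there are a legitimate channel and input constraints, on the given input alphabets, for which $r^*>r_{\rm sep}$.*

In case (a), the region studied in [1] is therefore nonempty if $r_{\rm sep}>1$ and empty if $r_{\rm sep}<1$.

The next theorem weakens the secrecy requirement and covers further pairs of channels. Say that the eavesdropper *spans* the receiver if some real matrix $\Lambda$ satisfies
$$p(\tilde y|\tilde x_1,\tilde x_2)=\sum_{\tilde z}p(\tilde z|\tilde x_1,\tilde x_2)\Lambda(\tilde z,\tilde y).$$
This means that the law of $\tilde Z$ determines that of $\tilde Y$. It holds, for example, when she sees $\tilde Y$ erased with any probability below one.

**Theorem 3 (Beating Separation Leaks at a Positive Rate).** *Suppose $h_{12}>0$, and either $b=1$ or the eavesdropper spans the receiver. Consider codes with keys of any size that meet the input constraints and recover $S$ with vanishing error. If $r>r_{\rm sep}$, then*
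$$\liminf_{n\to\infty}\tfrac1n I(S;\tilde Z^n)>0.$$
*In particular, $r^*=r_{\rm sep}$ for every lossless target.*

We now turn to finite key rates, first for a weak eavesdropper and then for a strong one.

**Theorem 4 (Tight Characterization: Separate Degraded Taps).** *Let the target be lossless and $b<d$. Suppose the eavesdropper's channel has the form $p(\tilde z_1|\tilde x_1)p(\tilde z_2|\tilde x_2)$ and is a stochastically degraded version of the legitimate channel. Then $(r,R_{01},R_{02})\in\mathcal R$ if and only if some $p\in\mathcal P$ satisfies*
$$rh_J+\sum_{j\in J}\big[I(\tilde X_j;\tilde Z_j|T)-rR_{0j}\big]^+\le C_J(p)\quad\text{for all }J. \tag{6}$$

At $r=1$, expanding the positive parts gives exactly the eight inequalities of [1, Theorem 1] with $U_j=X_j$ and $V_j=\tilde X_j$.

**Theorem 5 (Tight Characterization: Randomized Targets).** *Suppose $H(X_1|Y,W)=0$ and $(\tilde X_1,\tilde Y)$ is a function of $\tilde Z$. Then $(r,R_{01},R_{02})\in\mathcal R$ if and only if*
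$$H(X_1|U,W)\le R_1\le\min\{R_{01},H(X_1|W)\}, \tag{7a}$$
$$R_1+R_2\ge H(X_1|W)+I(U;X_2|X_1,W), \tag{7b}$$
$$R_1+R_{02}\ge H(X_1|W)+I(U;X_2,Y|X_1,W) \tag{7c}$$
*for some $(R_1,R_2)$ with $(rR_1,rR_2)\in\mathcal C$ and some p.m.f. $q(x_1,x_2,w)p(u|x_2)p(y|u,x_1,w)$ with marginal $q_{X_1X_2WY}$. One may take $|\mathcal U|\le|\mathcal X_1||\mathcal X_2||\mathcal W||\mathcal Y|+3$.*

The targets in Theorem 5 are the coordination analogue of the Berger–Yeung problem [22].

**Remark 2.** Separation needs some condition on the target. Take independent uniform bits, $Y=X_1\oplus X_2$ and $\tilde Y=\tilde X_1\oplus\tilde X_2$, as in [24]. Sending padded source bits uncoded is perfectly secret and achieves $r=1$, while separation achieves $1/2$.

## IV. Examples: The Cost of a Weak Eavesdropper

**Example 1.** Take the example of [7]. The pair $(X_1,X_2)$ is uniform on $\{00,01,11\}$, $W$ is constant, $Y=(X_1,X_2)$, and $\tilde Y=\tilde X_1+\tilde X_2$ is the binary adder channel. Uncoded transmission achieves $r=1$. If the eavesdropper sees each output with any probability $\delta>0$, Theorem 3 gives
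$$r^*=1.5/\log3\approx0.946.$$
The loss does not shrink as $\delta\to0$, and no amount of key recovers it.

Suppose instead that $\tilde Z=\mathbf 1\{(\tilde X_1,\tilde X_2)=(1,0)\}$. Then $b=d=3$, and uncoded transmission is perfectly secret. Now give the source pair $10$ a small probability $\eta>0$. This makes $d=4$, and Theorem 2 shows that $r^*\to1.5/\log 3$ as $\eta\to0$.

**Example 2.** Let $X_1=X_2=Y$ be a uniform bit, with $W$ constant. Each input alphabet has $2^k$ letters. The receiver sees the common letter when the inputs agree, and an erasure otherwise. Without secrecy, uncoded transmission achieves $r=k$.

Put $c=(\log e)/e$. On $[0,1]$ we have $-t\log t\le c$ and $-t\log t\le2c\sqrt t$. Independent inputs thus give
$$H(\tilde Y)\le c+2c\sum_x\sqrt{P(x)Q(x)}\le3c<1.6.$$
If the eavesdropper sees each output with probability $\delta>0$, then $r^*<1.6$ for every $k$.

With cribbing as in [1], Encoder 2 can pad its source and Encoder 1 can copy its input. This achieves $r=k$ with perfect secrecy. Cribbing therefore helps by an unbounded factor, although both encoders already know the whole source.

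## V. Proof of Theorem 1

We use two properties of i.i.d. sources that hold uniformly in $m$. Both are familiar from non-interactive simulation [19].

If $d\ge3$, Witsenhausen's theorem [17] gives $\rho<1$ such that all real functions $f,g$ satisfy
$$|\mathrm{Cov}(f(S_1),g(S_2))|\le\rho\sqrt{\mathrm{Var}f(S_1)\,\mathrm{Var}\,g(S_2)}. \tag{8}$$
If $d=4$, there is $c<\infty$ such that all sets $E_1,E_2$ satisfy
$$\Pr(S_1\in E_1,S_2\in E_2)\ge\big(\Pr(S_1\in E_1)\Pr(S_2\in E_2)\big)^c. \tag{9}$$
This is a form of reverse hypercontractivity [18]. The Appendix gives a short proof.

**Lemma 1.** *Suppose $b<d$. For every $\eta>0$ there is $\delta>0$, independent of $m$, with the following property. Let $P$ and $Q$ be input p.m.f.'s that are functions of $S_1$ and $S_2$, respectively. If $\mathbb E\|\Gamma(P,Q)-\zeta\|\le\delta$ for some fixed p.m.f. $\zeta$, then $I(\tilde X_1;\tilde X_2)\le\eta$ under the law $\mathbb E[P\otimes Q]$. If $b=1$, this holds for every pair of random p.m.f.'s $(P,Q)$.*

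*Proof.* Otherwise there are counterexamples for a fixed $\eta$ with $\delta\to0$. The simplices are compact. Along a subsequence, $\zeta$ therefore converges to some $\zeta_0$, and the law of $(P,Q)$ converges weakly to some $\lambda$, with marginals $\lambda_1,\lambda_2$. By continuity, $\Gamma=\zeta_0$ on the support of $\lambda$.

We show that $P$ and $Q$ are independent under $\lambda$. Then $\mathbb E[P\otimes Q]$ converges to a product law, which is a contradiction.

*Case $b=1$.* No two support points differ in both coordinates. Suppose the support contains $(P_0,Q_0)$ and $(P_1,Q_0)$ with $P_0\ne P_1$. A support point with $Q\ne Q_0$ would differ from one of these in both coordinates. Hence $P$ or $Q$ is constant.

*Case $b=2$.* Here $d\ge3$. Inequality (8) passes to $\lambda$ for continuous functions of $P$ and $Q$, and then by density for square-integrable ones. So the operator $\mathsf Ag=\mathbb E[g(Q)|P]$, acting between the spaces of zero-mean square-integrable functions, has norm at most $\rho$.

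Draw $(P,Q)\sim\lambda$. Given this pair, draw $P'\sim\lambda(\cdot|Q)$ and $Q'\sim\lambda(\cdot|P)$ independently. Each of $(P,Q')$, $(P',Q)$, $(P,Q)$ has law $\lambda$. If $P'\ne P$ and $Q'\ne Q$, these three pairs form a blind $3$-pattern. Thus almost surely $P'=P$ or $Q'=Q$. For zero-mean $f,g$ it follows that
$$\begin{aligned}0&=\mathbb E\big[(f(P)-f(P'))(g(Q)-g(Q'))\big]\\&=\mathbb E\big[(f(P)-\mathsf A^*f(Q))(g(Q)-\mathsf Ag(P))\big]=\langle f,(\mathsf A\mathsf A^*\mathsf A-\mathsf A)g\rangle.\end{aligned}$$
Hence $\mathsf A=\mathsf A\mathsf A^*\mathsf A$, so $\|\mathsf A\|_{\rm op}\le\rho^2\|\mathsf A\|_{\rm op}$. Therefore $\mathsf A=0$, which is independence.

*Case $b=3$.* Here $d=4$. For open sets $O_1,O_2$, inequality (9) and the portmanteau theorem give
$$\lambda(\overline O_1\times\overline O_2)\ge\big(\lambda_1(O_1)\lambda_2(O_2)\big)^c.$$
So the support of $\lambda$ is the product of the supports of $\lambda_1$ and $\lambda_2$. If both had two points, there would be a blind $4$-pattern. Hence $P$ or $Q$ is constant. ∎

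**Lemma 2.** *Consider a sequence of laws of $(T,\tilde X_1,\tilde X_2)$, each with $T$ finite, such that $I(\tilde X_1;\tilde X_2|T)\to0$ and $p_{\tilde X_j}$ approaches $\mathcal A_j$. Along a subsequence, all entropies of channel inputs and outputs given $T$ converge to their values under a single $p\in\mathcal P$.*

*Proof.* Each such entropy is the average over $t$ of a uniformly continuous function of $p(\tilde x_1,\tilde x_2|t)$. By Pinsker's inequality, replacing these laws by the products of their marginals changes the averages by $o(1)$. Map each product law to the vector of these entropies and its two marginals. The image is compact. Its convex hull is then compact, and each point of the hull is attained with a finite $T$. ∎

We now prove the theorem. Given $S$, the inputs at time $i$ are independent, with laws $P_i=p_{\tilde X_{1i}|S_1}$ and $Q_i=p_{\tilde X_{2i}|S_2}$. Taking a marginal of (1) gives
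$$\mathbb E\|\Gamma(P_i,Q_i)-p_{\tilde Z_i}\|\le\epsilon_n\quad\text{for every }i.$$
Lemma 1 yields (4). Next,
$$\begin{aligned}mI(X_J;Y|X_{J^c},W)&\overset{(a)}\le I(S_J;Y^m|S_{J^c},W^m)+o(n)\\&\overset{(b)}\le I(S_J;\tilde Y^n|S_{J^c},W^m,K_1,K_2,\tilde X^n_{J^c})+o(n)\\&\overset{(c)}\le I(\tilde X_J^n;\tilde Y^n|\tilde X^n_{J^c},S_{J^c})+o(n).\end{aligned} \tag{10}$$
Step (a) is continuity of entropy. Step (b) uses data processing and the independence of $(K_1,K_2,\tilde X^n_{J^c})$ from $S_J$ given $(S_{J^c},W^m)$. Step (c) holds because $\tilde Y^n$ depends on the sources and keys only through the inputs. Neither secrecy nor the key sizes are used in (10).

By memorylessness, the last mutual information is at most $\sum_iI(\tilde X_{Ji};\tilde Y_i|\tilde X_{J^ci})$. Let $T$ be a uniform time index. Then (4) and Lemma 2 give (5). ∎

## VI. Proof of Theorem 2

### A. Part (a)

For a lossless target, $I(X_J;Y|X_{J^c},W)=h_J$. So (5) gives $r^*\le r_{\rm sep}$.

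For achievability we use an elementary fact. If $u_1+u_2\le u_{12}$ and $u_J\le C_J(p)$ for all $J$, then there are $v_1,v_2$ with
$$u_j\le v_j\le C_j(p),\qquad v_1+v_2=u_{12}. \tag{11}$$
Indeed, $u_{12}\le C_{12}\le C_1+C_2$, so such a point lies on the segment from $(u_1,u_2)$ to $(C_1,C_2)$.

Apply (11) to $u_J=r_{\rm sep}h_J$ and a maximizer of (2). Fix $r<r_{\rm sep}$ and put $R_j=v_j/r_{\rm sep}+\delta$. For small $\delta>0$, the point $(rR_1,rR_2)$ is interior to $\mathcal C$, and $\sum_{j\in J}R_j>h_J$ for all $J$. By the Slepian–Wolf theorem [23], bin indices of these rates, together with $W^m$, determine $S$ with vanishing error.

Each encoder pads its index with its key and sends the result with an ordinary multiple-access code. The padded indices are uniform, independent of each other, and independent of the sources. The scheme is therefore reliable and perfectly secret. This proves $r^*\ge r_{\rm sep}$ for every eavesdropper.

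### B. Part (b)

*A correlated input that the eavesdropper cannot see.* Fix a blind $d$-pattern. We choose binary functions $f(X_1)$ and $g(X_2)$ with nonzero covariance whose joint values lie among the first $d$ pairs of (3).

- If $d=2$, both are the indicator of one connected component.
- If $d=3$, pick $(x_1^*,x_2^*)$ of probability zero. Let $f=\mathbf 1\{X_1=x_1^*\}$ and $g=\mathbf 1\{X_2\ne x_2^*\}$. The covariance is $q(x_1^*)q(x_2^*)>0$.
- If $d=4$, take the indicators of two letters with $q(x_1,x_2)\ne q(x_1)q(x_2)$.

Let $\mu=\mathbb E[P_{f(X_1)}\otimes Q_{g(X_2)}]$, with marginals $\mu_1,\mu_2$, and let $\nu=\mu_1\otimes\mu_2$. Then
$$\mu-\nu=\mathrm{Cov}(f,g)\,(P_1-P_0)\otimes(Q_1-Q_0).$$
Each difference has entries of both signs, so $\mu-\nu$ has at least two positive entries. At one of them, say $\xi$, we have $\nu(\xi)<\mu(\xi)\le1/2$. With $B=\mathbf 1\{(\tilde X_1,\tilde X_2)=\xi\}$, this gives
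$$\gamma:=H_\mu(B)-H_\nu(B)>0.$$
Also $H(\mu_j)>0$, since $\mu\ne\nu$.

*The legitimate channel.* Put $\ell_j=h_j+\frac12I(X_1;X_2)$, so that $\ell_j>h_j$ and $\ell_1+\ell_2=h_{12}$. Define positive numbers $r_0,\alpha_1,\alpha_2$ by $\alpha_jH(\mu_j)=r_0\ell_j$ and $\alpha_1+\alpha_2=1$. Fix $\beta\in(0,r_0/2)$ with $(1-\beta)\ell_j>h_j$ for both $j$.

Let $\theta>0$ be small. The channel shows the receiver $\tilde X_j$ with probability $(1-\theta)\alpha_j$, and $B$ with probability $\theta$. It also reports which of the three was shown. Take $\mathcal A_j=\{\mu_j\}$. For $p\in\mathcal P$,
$$C_{12}(p)=(1-\theta)\Big(r_0h_{12}-\sum_j\alpha_jI(\tilde X_j;T)\Big)+\theta H(B|T).$$
By Pinsker's inequality, there is $\tau>0$, independent of $\theta$, such that $I(\tilde X_1;\tilde X_2)\le\tau$ implies $H(B)\le H_\nu(B)+\beta\gamma/2$. If instead $I(\tilde X_1;\tilde X_2)>\tau$, then $I(\tilde X_1;T)>\tau$. For small $\theta$, the resulting loss $(1-\theta)\alpha_1\tau$ exceeds $\theta H(B|T)$. In both cases,
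$$C_{12}(p)\le(1-\theta)r_0h_{12}+\theta\big(H_\nu(B)+\beta\gamma/2\big).$$
Define $r$ by
$$rh_{12}=(1-\theta)r_0h_{12}+\theta\big(H_\nu(B)+3\beta\gamma/4\big).$$
Then $r>r_{\rm sep}$, and $r\to r_0$ as $\theta\to0$. It remains to achieve $r$.

*The code.* We use the random code of [7] and, for now, let $K_j$ be Encoder $j$'s entire codebook. Let $l=\lfloor\beta n\rfloor$, so that $l\le m$ for small $\theta$. The codeword $c_1(s_1)$ has independent letters, with law $P_{f(x_{1i})}$ for $i\le l$ and $\mu_1$ for $i>l$. The codeword $c_2(s_2)$ is drawn likewise from $Q_{g(x_{2i})}$ and $\mu_2$. By the choice of $f$ and $g$, the law of $\tilde Z^n$ is the same for every possible value of $S$. Secrecy is thus perfect.

The decoder looks for the unique pair $s$ that satisfies, for all three sets $J$,
$$\frac{q^m(s_J|s_{J^c})\;p(\tilde y^n|c_1(s_1),c_2(s_2))}{p(\tilde y^n|s_{J^c},c_{J^c}(s_{J^c}))}\ge n. \tag{12}$$
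The denominator is the conditional law of $\tilde Y^n$ given $(S_{J^c},\tilde X^n_{J^c})$ under the ensemble. An undefined ratio counts as zero.

Consider the false pairs that differ from $S$ exactly in the components $J$. Their codewords in those components are independent of the transmitted codewords and of $\tilde Y^n$, given $S$. The expectations of the ratio in (12), over those codewords, sum to at most one. By Markov's inequality, some false pair passes with probability at most $3/n$.

For the true pair, the logarithm of the ratio is a sum of independent bounded terms. Its mean, divided by $n$, tends to
$$-rh_J+\beta I_\mu(\tilde X_J;\tilde Y|\tilde X_{J^c},X_{J^c})+(1-\beta)I_\nu(\tilde X_J;\tilde Y|\tilde X_{J^c}),$$
where $I_\mu$ refers to the joint law at a time $i\le l$. For $J=\{1,2\}$ this equals $\theta\beta\gamma/4>0$. For $J=\{j\}$ it is at least $-rh_j+(1-\beta)(1-\theta)r_0\ell_j$, which is positive for small $\theta$. So the true pair passes with probability tending to one.

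*Finite key rates.* The analysis used only pairwise independence within each codebook. Identify source sequences with distinct elements of a field of size $2^{am}$, where $a$ is a large integer. Let $K_j=(K_j',K_j'')$ be two uniform field elements, and set
$$c_j(s_j)=\Phi_{j,s_j}(K_j's_j+K_j'').$$
The arguments are uniform and pairwise independent. By rounding, $\Phi_{j,s_j}$ can be chosen to map the uniform law to within $|\tilde{\mathcal X}_j|^n2^{-am}$ of the required codeword law.

Given $S$, the error analysis involves at most $(|\mathcal X_1||\mathcal X_2|)^m$ events, each depending on at most four codewords. For large $a$, rounding therefore changes the error bound and the secrecy distance by $o(1)$. The input constraints hold in the limit. Hence $(r,2a,2a)$ is achievable. ∎

## VII. Proof of Theorem 3

Suppose $I(S;\tilde Z^n)=o(n)$ along a subsequence. We show that $r\le r_{\rm sep}$. Weak secrecy does not make individual outputs independent of $S$, so we first condition on a small random sample of the inputs. This device is related to wringing [20] and correlation rounding [21].

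*Sampling.* Write $\tilde X=(\tilde X_1,\tilde X_2)$, with alphabet $\tilde{\mathcal X}$. Let $\sigma$ be an independent uniform permutation of $\{1,\dots,n\}$, and put
$$T_k=(\sigma,\tilde X_{\sigma(1)},\dots,\tilde X_{\sigma(k)}).$$
In this section, channel variables without a time index refer to time $\sigma(n)$. The function $\phi(k)=H(\tilde Z|T_k)$ is nonincreasing.

For $k<l<n$, let $V=(\tilde Z_{\sigma(i)})_{k<i\le l}$. Memorylessness and the symmetry of $\sigma$ give
$$H(V|T_k)\ge\sum_{i=k+1}^lH(\tilde Z_{\sigma(i)}|T_{i-1})\ge(l-k)\phi(l),$$
$$H(V|T_k,S)\le(l-k)H(\tilde Z|T_k,S).$$
Also $I(S;V|T_k)\le I(S;\tilde Z^n)+k\log|\tilde{\mathcal X}|$. Together these yield
$$I(S;\tilde Z|T_k)\le\phi(k)-\phi(l)+\frac{I(S;\tilde Z^n)+k\log|\tilde{\mathcal X}|}{l-k}. \tag{13}$$
Fix an integer $L\ge2$, and consider the pairs $(k,l)=(\lfloor nL^{-a-1}\rfloor,\lfloor nL^{-a}\rfloor)$ for $a=1,\dots,L$. One of them has $\phi(k)-\phi(l)\le L^{-1}\log|\tilde{\mathcal Z}|$. For that pair, the right side of (13) is $O(1/L)+o(1)$. Letting $L$ grow slowly, we obtain $k=o(n)$ such that $T=T_k$ satisfies
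$$I(S;\tilde Z|T)\to0. \tag{14}$$

Apply (10) with $Y=(X_1,X_2)$. Conditioning its last term on $T$ lowers that term by at most $k\log|\tilde{\mathcal X}|$. Memorylessness then gives
$$rh_J\le I(\tilde X_J;\tilde Y|\tilde X_{J^c},S_{J^c},T)+o(1). \tag{15}$$
The sequences $\tilde X_1^n$ and $\tilde X_2^n$ are independent given $S_1$, given $S_2$, and given $S$. This remains true when $T$ is also given, because for fixed $\sigma$ it reveals a separate function of each sequence.

*The case $b=1$.* By (14) and Pinsker's inequality, $\mathbb E\|p_{\tilde Z|S,T}-p_{\tilde Z|T}\|\to0$. Apply the last statement of Lemma 1 for each value of $T$. This gives $I(\tilde X_1;\tilde X_2|T)\to0$. Removing $S_{J^c}$ from the conditioning in (15) can only increase the right side. Lemma 2 now yields $r\le r_{\rm sep}$.

*The spanning case.* Applying $\Lambda$ gives $\mathbb E\|p_{\tilde Y|S,T}-p_{\tilde Y|T}\|\to0$, and hence $I(S;\tilde Y|T)\to0$. Put $T'=(T,S_2)$. The inputs are independent given $T'$, and
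$$I(\tilde X;\tilde Y|T)=I(\tilde X;\tilde Y|T')+o(1).$$
By (15) and Lemma 2, some $p\in\mathcal P$ has $C_1(p)\ge rh_1$ and $C_{12}(p)\ge rh_{12}$. A corner of its pentagon is a point $v\in\mathcal C$ with $v_1\ge rh_1$ and $v_1+v_2\ge rh_{12}$. Using $S_1$ in place of $S_2$ gives $v'\in\mathcal C$ with $v_2'\ge rh_2$ and $v_1'+v_2'\ge rh_{12}$.

If $v_2\ge rh_2$, then $v$ meets all three bounds. Otherwise, take the point of the segment $[v,v']\subset\mathcal C$ whose second coordinate is $rh_2$. Its first coordinate is at least $r(h_{12}-h_2)\ge rh_1$, so it meets all three. Hence $r\le r_{\rm sep}$.

Finally, (1) implies $I(S;\tilde Z^n)=o(n)$. With the scheme of Section VI-A, this gives $r^*=r_{\rm sep}$. ∎

## VIII. Proof of Theorem 4

Write $e_j=I(\tilde X_j;\tilde Z_j|T)$.

*Converse.* We use only reliability and $I(S,W^m;\tilde Z^n)=o(n)$. Each depends on one marginal channel, so we may assume physical degradedness.

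Fix $J'\subseteq J$, possibly empty, and let
$$G=(S_{J^c},W^m,\tilde X^n_{J^c},K_{J'^c},\tilde Z^n_{J'}).$$
Because the taps are separate, $(\tilde X^n_{J^c},K_{J'^c})$ is independent of $(S_J,W^m,\tilde Z^n_{J'})$ given $S_{J^c}$. Secrecy therefore gives $H(S_J|G)=mh_J-o(n)$. By Fano's inequality and memorylessness,
$$\begin{aligned}mh_J&\le H(K_{J'})+I(S_J;\tilde Y^n|G,K_{J'})+o(n)\\&\le m\sum_{j\in J'}R_{0j}+\sum_iI(\tilde X_{Ji};\tilde Y_i|\tilde X_{J^ci},\tilde Z_{J'i})+o(n).\end{aligned}$$
By (4) and Lemma 2, a single $p\in\mathcal P$ satisfies, for all $J'\subseteq J$,
$$rh_J-r\sum_{j\in J'}R_{0j}\le I(\tilde X_J;\tilde Y|\tilde X_{J^c},\tilde Z_{J'},T)=C_J(p)-\sum_{j\in J'}e_j.$$
The equality uses degradedness and the independence of the pairs $(\tilde X_j,\tilde Z_j)$ given $T$. Choosing $J'=\{j\in J:e_j>rR_{0j}\}$ gives (6). The set defined by (6) is closed, by the compactness argument of Lemma 2.

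*Achievability.* We may assume that (6) is strict. To see this, time-share with weight $\epsilon$ with some $p'\in\mathcal P$ for which all $C_J(p')>0$. Replace $r$ by $(1-\epsilon)r$, and raise the key rates by $O(\epsilon)$ to cover the contribution of $p'$ to $e_j$.

Choose $D_j>[e_j-rR_{0j}]^+$ and $\delta>0$ such that $u_J=rh_J+\sum_{j\in J}(D_j+2\delta)$ is at most $C_J(p)$ for all $J$. Take $v$ from (11) and put $rR_j=v_j-D_j-\delta$. Then $(R_1,R_2)$ satisfies the Slepian–Wolf conditions strictly, and $(rR_j+D_j)_{j=1,2}$ is interior to the pentagon of $p$.

Fix $t^n$ with type tending to $p_T$. Encoder $j$ has independent codewords drawn from $\prod_ip(\tilde x_j|t_i)$. They are indexed by a Slepian–Wolf index of rate $R_j$, a private uniform index of $nD_j$ bits, and $K_j$. Given the keys, this is an ordinary random multiple-access code, so its expected error vanishes.

For each Slepian–Wolf index, the other two indices select uniformly among codewords at total rate $D_j+rR_{0j}>I(\tilde X_j;\tilde Z_j|T)$. The soft-covering lemma [3] states that the output law is then within $o(1)$ of $\prod_ip(\tilde z_j|t_i)$ in expected total variation. The two taps are independent given the sources, so secrecy follows. The input constraints follow from the law of large numbers. Some pair of codebooks therefore meets all the requirements. ∎

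## IX. Proof of Theorem 5

*Converse.* Secrecy gives $\|p_{S_1\tilde X_1^n}-p_{S_1}p_{\tilde X_1^n}\|\le\epsilon_n$. Define a modified law as follows. Draw $\tilde X_1^n$ from its marginal, independently of the sources. Draw $K_1$ from $p(k_1|s_1,\tilde x_1^n)$, chosen arbitrarily where undefined. Run the rest of the system unchanged.

This law is within $\epsilon_n$ of the true one, and we work under it from now on. By continuity of entropy, Fano's inequality for $S_1$, secrecy, and the independence of $K_1$ all hold up to $o(n)$. Moreover, $\tilde X_1^n$ is now exactly independent of $(S,W^m,K_2,\tilde X_2^n)$.

Let $G=(K_2,\tilde X_1^n,\tilde Y^n)$ and $V=(K_2,W^m)$. Define
$$mR_1=H(S_1|G,W^m),\qquad mR_2=I(S;G|W^m).$$
We first bound these rates by the channel. Since $K_1$ is generated from $(S_1,\tilde X_1^n)$ alone,
$$\begin{aligned}H(S_1|W^m)&\le I(S_1;\tilde Y^n|K_1,V)+o(n)\\&\le H(\tilde Y^n|V)-H(\tilde Y^n|S_1,\tilde X_1^n,V)+o(n).\end{aligned}$$
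Subtracting $I(S_1;G|W^m)=I(S_1;\tilde Y^n|\tilde X_1^n,V)$ gives
$$mR_1\le I(\tilde X_1^n;\tilde Y^n|V)+o(n).$$
Also
$$mR_2=I(S;\tilde Y^n|\tilde X_1^n,V)\le I(\tilde X_2^n;\tilde Y^n|\tilde X_1^n,V).$$
Independence of the inputs and memorylessness now give
$$m\sum_{j\in J}R_j\le\sum_iI(\tilde X_{Ji};\tilde Y_i|\tilde X_{J^ci})+o(n)\quad\text{for all }J.$$
By Lemma 2, every limit point of $(rR_1,rR_2)$ lies in $\mathcal C$.

Next consider the keys. The decoder recovers $S_1$ from $(G,K_1,W^m)$, so $R_1\le R_{01}+o(1)$. Clearly $R_1\le H(X_1|W)$. Since the eavesdropper knows $(\tilde X_1^n,\tilde Y^n)$,
$$mR_{02}\ge I(K_2;S,Y^m|\tilde X_1^n,\tilde Y^n,W^m)=I(G;S,Y^m|W^m)-o(n).$$
By the chain rule,
$$m(R_1+R_2)=H(S_1|W^m)+I(G;S_2|S_1,W^m),$$
$$m(R_1+R_{02})\ge H(S_1|W^m)+I(G;S_2,Y^m|S_1,W^m)-o(n).$$
Put $U_i=(G,X_{1\sim i},W_{\sim i})$. Since conditioning reduces entropy,
$$\begin{aligned}H(S_1|G,W^m)&\ge\textstyle\sum_iH(X_{1i}|U_i,W_i),\\H(S_2|G,S_1,W^m)&\le\textstyle\sum_iH(X_{2i}|U_i,X_{1i},W_i),\\H(S_2,Y^m|G,S_1,W^m)&\le\textstyle\sum_iH(X_{2i},Y_i|U_i,X_{1i},W_i).\end{aligned}$$
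Moreover, $H(S_2,Y^m|S_1,W^m)=mH_q(X_2,Y|X_1,W)+o(n)$. Take $i$ uniform on $\{1,\dots,m\}$ and $U=(i,U_i)$. Then (7) holds up to $o(1)$, and the law of $(X_{1i},X_{2i},W_i,Y_i)$ tends to $q$.

The Markov conditions hold exactly. The variable $G$ is generated from $S_2$ and independent randomness, so $U$ is independent of $(X_{1i},W_i)$ given $X_{2i}$. The key $K_1$, and hence $Y^m$, is generated from $(G,S_1,W^m)$ and independent randomness. So $Y_i$ is independent of $X_{2i}$ given $(U,X_{1i},W_i)$.

By Carathéodory's theorem, we can reweight $U$ onto $|\mathcal X_1||\mathcal X_2||\mathcal W||\mathcal Y|+3$ values. This preserves the marginal law, the three conditional entropies and both Markov conditions. A convergent subsequence then gives (7), and the same compactness shows that the stated region is closed.

*Achievability.* We use the random binning method of [25]. Lower $r$ slightly and increase $R_1,R_2,R_{01},R_{02}$ by a small $\delta>0$, so that $(rR_1,rR_2)$ is interior to $\mathcal C$. Put
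$$\hat R=\min\{H(U|X_2)-R_{02},\ H(U|X_1,X_2,W,Y)-R_2\}-\delta/2.$$
Appending independent uniform noise to $U$ leaves (7) unchanged, so we may assume $\hat R>0$.

Take i.i.d. copies of $(X_1,X_2,W,U,Y)$. Randomly bin $S_1$ into an index $M_1$ of rate $R_1$. Randomly bin $U^m$ into indices $M_2,K_2,F$ of rates $R_2,R_{02},\hat R$.

By [25, Theorem 1], a random bin index of $A^m$ with rate below $H(A|B)$ is asymptotically uniform and independent of $B^m$, in expected total variation. Thus $(K_2,F)$ is nearly uniform and independent of $(S,W^m)$. Likewise, $(M_2,F)$ is nearly uniform and independent of $(S,W^m,Y^m)$.

Let $R_U=R_2+R_{02}+\hat R$. Conditions (7) for the original rates give
$$R_1>H(X_1|U,W),\qquad R_U>H(U|X_1,W),\qquad R_1+R_U>H(X_1,U|W).$$
A Slepian–Wolf decoder therefore recovers $(S_1,U^m)$ from $W^m$ and the four indices.

Now let $(K_2,F)$ be exactly uniform and independent of the sources. Encoder 2 draws $U^m$ from its conditional law given $(S_2,K_2,F)$. The decoder recovers $(S_1,U^m)$ and applies $p(y|u,x_1,w)$. The joint law changes by $o(1)$. By averaging, we can fix the binning and a value of $F$ so that $(S,W^m,Y^m)$ is close to $q^m$, with $M_2$ nearly uniform and independent of it.

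Encoder 1 pads $M_1$ with $K_1$, which is possible since $R_1\le R_{01}$. The padded index and $M_2$ are jointly nearly uniform and independent of the actions. Send them with an ordinary multiple-access code. Its error vanishes, and $\tilde Z^n$ is generated from these two messages alone. Hence (1) holds. ∎

## X. Conclusion

When the encoders hold independent keys, a very weak eavesdropper can prevent them from correlating their inputs. For lossless targets with dependent sources, $b<d$ is exactly the condition under which separation is optimal on every input-constrained legitimate channel. We also obtained two complete key-rate regions with dependent sources and interfering noisy channels.

We have not determined $r^*$ in general when $b\ge d$; that case contains the problem of [7]. It also remains open whether Theorem 2(a) always holds under weak secrecy when $2\le b<d$, and how the classification changes if input constraints are excluded.

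## Appendix: Proof of (9)

Write $q=q_{X_1X_2}$, with marginals $q_1,q_2$, and let $\omega=\min q>0$. Divergences here are in nats. Given p.m.f.'s $\pi_1,\pi_2$, put $\Delta=\sum_j\sum_x|\pi_j(x)-q_j(x)|$.

If $\Delta\le\omega$, then $\pi=q+\pi_1\otimes\pi_2-q_1\otimes q_2$ is a coupling of $\pi_1$ and $\pi_2$, and $D(\pi\|q)\le\chi^2(\pi\|q)\le\Delta^2/\omega$. If $\Delta>\omega$, the product coupling has $D(\pi\|q)\le\ln(1/\omega)\le\Delta^2/\omega^3$. By Pinsker's inequality, in both cases
$$D(\pi\|q)\le c\,\big(D(\pi_1\|q_1)+D(\pi_2\|q_2)\big),\qquad c=4/\omega^3.$$

For nonempty sets $E_j$, let $\Pi_j=q_j^m(\cdot|E_j)$. Couple $\Pi_1$ and $\Pi_2$ one letter at a time, applying the above to the conditional law of each next letter given its own past. The resulting coupling $\Pi$ is supported on $E_1\times E_2$. The chain rule gives
$$-\ln q^m(E_1\times E_2)\le D(\Pi\|q^m)\le c\sum_jD(\Pi_j\|q_j^m)=-c\sum_j\ln q_j^m(E_j).\qquad∎$$
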